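# Bi-objective knapsack problems that need one test-set step, but exponentially many disjunctions, per non-dominated point

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple objective programming; ϵ-constraint method; Unbounded Knapsack Problem; Algebraic test sets; Branch-and-cut; Lower bounds

## Abstract

The ϵ-constraint method solves many closely related integer programs. We show that, in the worst case, branch-and-cut cannot share its work among them, whereas a test set can. For all $k\ge1$ and $N\ge2$ we construct a bi-objective unbounded knapsack problem with $9k+3$ items, coefficients of $O(k(k+\log N))$ bits and exactly $N$ non-dominated points. Its test sets have $O(k^2)$ elements and are computed in polynomial time, and each point after the first is obtained by one subtraction. In contrast, certifying the frontier by split branching and split cuts requires $(N-1)2^k/3$ different disjunctions. This holds even if the integer hull is given and all disjunctions and cuts are reused for free, and it is tight up to a constant factor. The bound extends to cuts that use the integrality of $r$ linear forms at once, with $2^r+1$ in place of $3$. It does not cover dominance presolving or the addition of integer variables.

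## 1. Introduction

Exact methods for a bi-objective integer problem must find the set $\mathcal N$ of non-dominated points and prove that none is missing. Adaptive versions of the ϵ-constraint method, such as those of Laumanns, Thiele, and Zitzler (2006) and Mavrotas and Florios (2013), aim to do so with about one call to a solver per point. Consecutive calls differ only in one right-hand side (RHS). It is therefore natural to ask whether the expensive part of the work can be done just once.

In Hartillo-Hermoso, Jiménez-Tafur, and Ucha-Enríquez (2020), the solver is replaced by a test set, which is computed with Gröbner bases and is valid for every ϵ. The method is extended to more objectives in Hartillo-Hermoso et al. (2024). On the basis of experiments, these authors suggest that it can be much cheaper than branch-and-cut for unbounded knapsack problems. However, a solver can also share work: it can strengthen the formulation in advance, keep its cuts, or explore one tree for all values of ϵ. A proof of the suggested advantage must allow for all of this. It must also let the dimension grow, since De Loera, Hemmecke, and Köppe (2009) enumerate the frontier with polynomial delay in fixed dimension.

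Lower bounds for branch-and-cut have been studied mainly for one objective. In Jeroslow (1974), Chvátal (1980) and Aardal and Lenstra (2004), knapsack problems that are hard for branching on variables are given. In Pudlák (1997) and Dash (2010), proofs by Chvátal–Gomory cuts and by split cuts are treated.

For general disjunctions, the exponential bounds of Dadush and Tiwari (2020) and Dey, Dubey, and Molinaro (2021) need exponentially many constraints or continuous variables. In Gläser and Pfetsch (2023), the bound $2^{\Omega(n^{1/6-\delta})}$, for every $\delta>0$, is proved for compact pure integer programs in $n$ variables. The preprint arXiv:2612.38111 gives a bound exponential in a power of the input length for proofs that may reuse intermediate results, when the Boolean upper bounds on the variables are omitted. In Dash, Dobbs, Günlük, Nowicki, and Świrszcz (2014), it is shown that covering a lattice-free set can require exponentially many split sets. We use the same covering measure.

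These results do not answer the question above. A single-objective problem becomes trivial once its integer hull is known, and a bound for one problem does not exclude that a whole family costs little more than one of its members.

We prove a lower bound that is the *product* of $|\mathcal N|-1$ and an exponential in the number of items. It holds for every convex relaxation of the feasible set, including the integer hull, and each disjunction is counted only once. On the same problems, the test-set method needs polynomial preprocessing, Gröbner bases included, and then one subtraction per point.

The construction hides a parity condition, in the spirit of Jeroslow (1974), and uses the classical aggregation of equations into one knapsack constraint. The lower bound uses a midpoint argument that goes back to Doignon (1973); related arguments appear in Kaibel and Weltge (2015) and Lubin, Vielma, and Zadik (2022).

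Section 2 describes the two methods being compared. Section 3 contains the construction and the main theorem, which Section 4 illustrates. Section 5 gives the conclusions. The test sets are analysed in Appendix A.

## 2. Preliminaries

We consider the bi-objective unbounded knapsack problem in the form

$$\max\ c_1(\mathbf x),\,c_2(\mathbf x)\qquad\text{s.t.}\qquad a(\mathbf x)=b,\quad \mathbf x\in\mathbb Z^{n+1}_{\ge0}. \tag{1}$$

There are $n$ items with positive integer weights and profits. The remaining coordinate $\sigma$ is the unused capacity, with weight $1$ and profits $0$. We denote the feasible set by $X$. The ϵ-constraint problem $P_2(\epsilon)$ maximizes $c_2$ under the additional constraint $c_1(\mathbf x)-s=\epsilon$, $s\in\mathbb Z_{\ge0}$.

Fix a constraint matrix and a total ordering of the points that is compatible with addition. A nonnegative integer point is *optimal* if it is the best one with its RHS. The *test set* consists of the vectors $\mathbf p-\mathbf p^\star$, where $\mathbf p$ is a componentwise minimal non-optimal point and $\mathbf p^\star$ is the optimal point with the same RHS. It corresponds to the reduced Gröbner basis of the toric ideal, and $\mathbf p$ and $\mathbf p^\star$ have disjoint supports (Thomas, 1995; Sturmfels, 1996). To *reduce* a point is to subtract such vectors, preserving nonnegativity, until the optimum is reached.

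We use two test sets, both valid for every RHS:

- $\mathcal T_{12}$ belongs to (1), with points compared first by $c_1$ and then by $c_2$.
- $\mathcal T_{21}$ belongs to $P_2(\epsilon)$, with points compared first by $c_2$ and then by $c_1$. Its elements have the form $(\mathbf g,c_1(\mathbf g))$.

Remaining ties are broken by any term ordering, which we assume to be computable in polynomial time. The following result of Hartillo-Hermoso et al. (2020, Proposition 3.1 and Theorem 3.2) is stated here for maximization.

**Theorem 2.1.** *Let $\mathbf x^0$ be the reduction of a feasible point by $\mathcal T_{12}$. Given $\mathbf x^i$, let $s$ be the smallest positive number such that some $(\mathbf g,s)\in\mathcal T_{21}$ has $\mathbf g\le\mathbf x^i$, and stop if there is none. The reduction of $(\mathbf x^i,s)$ by $\mathcal T_{21}$ has the form $(\mathbf x^{i+1},0)$. The points $\mathbf x^0,\mathbf x^1,\dots$ represent all of $\mathcal N$, in decreasing order of $c_1$.*

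We call this procedure the *test-set algorithm*.

We now turn to branch-and-cut. For $1\le i<|\mathcal N|$, define the *zone*

$$Z_i=\{\mathbf x\in\operatorname{conv}X:\ c_1(\mathbf x)\ge c_1(\mathbf x^i)+1,\ \ c_2(\mathbf x)\ge c_2(\mathbf x^{i-1})+1\}.$$

An integer point of $Z_i$ would mean that a non-dominated point is missing, so an exact method has to establish that there is none. The points of $Z_i$ belong to every convex relaxation, and no feasible solution dominates them.

**Definition 2.1.** A convex set $C\subset\mathbb R^{n+1}$ is *lattice-free of order $r$* if there is an integer matrix $M$ with $r$ rows such that $M\mathbf x\notin\mathbb Z^r$ for all $\mathbf x\in C$.

A *split set* $\{\mathbf x:\delta<f(\mathbf x)<\delta+1\}$, with $f$ and $\delta$ integral, has order $1$. No bound is imposed on the coefficients.

**Definition 2.2.** A *branch-and-cut proof of order $r$* for a zone $Z$ is a finite rooted tree. Each node $\nu$ carries a set $K_\nu$, and each inner node also carries a lattice-free set $C_\nu$ of order $r$, possibly empty. We require that:

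1. the set at the root contains $Z$;
2. at an inner node, every point of $K_\nu\cap Z$ lies in $C_\nu$ or in the set of a child;
3. no set at a leaf meets $Z$.

A *certificate* for the frontier consists of one proof for each zone. Its *cost* is the number of different sets $C_\nu$ that occur in it.

**Remark 1.** Order $1$ includes branching on any integer linear form, in particular on an objective. It also includes Chvátal–Gomory, Gomory mixed-integer and all other split cuts. For convex $K_\nu$, order $r$ includes every cut valid for $\{\mathbf x\in K_\nu:M\mathbf x\in\mathbb Z^r\}$: take as $C_\nu$ the part of $K_\nu$ that is cut off.

Inequalities valid for $X$ cost nothing. One tree may serve several zones, as in multi-objective branch-and-bound. Repeating a derivation is free, so cut pools, warm starts and restarts are covered. Unimodular changes of variables preserve the definition. Additional continuous variables are also covered, since the sets $C_\nu$ can be projected onto the original space.

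## 3. Main results

**Theorem 3.1.** *For all $k\ge1$ and $N\ge2$ there is a problem* (1) *with $n=9k+3$ items, data of $O(k(k+\log N))$ bits and $|\mathcal N|=N$, with the following properties.*

1. *The test sets $\mathcal T_{12}$ and $\mathcal T_{21}$ have $O(k^2)$ elements. They are computed by Buchberger's algorithm, and $\mathbf x^0$ by reduction, in time polynomial in $k$ and $\log N$, with the implementation described in Proposition A.2.*
2. *The test-set algorithm obtains each of $\mathbf x^1,\dots,\mathbf x^{N-1}$ by one scan of $\mathcal T_{21}$ and one subtraction.*
3. *For every $r\ge1$, every certificate of order $r$ has cost at least*
$$\frac{(N-1)\,2^k}{2^r+1}.$$

We first define the problem.

**Notation 1.** Put

$$q=2^{k+1}k^2N,\qquad W=kq+1,\qquad L=20k^2q,\qquad m=4k+1.$$

Thus $q\ge8$ is even and $W$ is odd. For each $j=1,\dots,k$ there is a *block* of nine items $u_j,v_j,y_j,y_j',t_j,\tau_j,\alpha_j,\beta_j,\pi_j$. There are three further items $z,w,\zeta$. We use the same letter for an item and its variable, and write $\mathbf e_z,\mathbf e_w,\dots$ for the unit vectors. Define the *loads*

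$$\begin{aligned}
d_0&=\sigma, & d_{4j-3}&=u_j+v_j+\tau_j,\\
d_{4j-2}&=y_j+qu_j+\alpha_j, & d_{4j-1}&=y_j'+qv_j+\beta_j,\\
d_{4j}&=y_j+y_j'+2t_j+\pi_j, & d_m&=\textstyle\sum_j y_j+2z+Ww+\zeta .
\end{aligned}$$

The loads will serve as digits in a mixed radix system. The radices are $R_0=1$, $R_{4j-3}=2$ and $R_i=q+1$ for all other $i<m$. The place values are $\rho_0=1$ and $\rho_{i+1}=R_i\rho_i$. The weights and the capacity are

$$a=\sum_{i=0}^m\rho_id_i,\qquad b=(2N-1)W\rho_m-1.$$

The digits of $b$ are $R_i-1$ for $i<m$, and its top digit is the even number $B=(2N-2)W+kq$.

Finally, put $\kappa_i=\sum_{l\ge i}(\rho_l/\rho_i)\,d_l$ and

$$F_1=\sum_{i=1}^m\kappa_i,\qquad F_2=\zeta+\sum_j(\tau_j+\pi_j),\qquad F_3=\sum_j(9j\,y_j+3y_j'+u_j).$$

The objectives are

$$c_1=L^3F_1-L^2F_2-Lw-F_3,\qquad c_2=L^3F_1-L^2F_2+Lw-F_3. \tag{2}$$

Every item has $F_1\ge1$, so its profits are positive. All data have the size stated in Theorem 3.1.

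The purpose of $F_1$ is to make the loads equal to the digits. Indeed,

$$\frac{a(\mathbf x)}{\rho_i}-\kappa_i(\mathbf x)=\sum_{l<i}\frac{\rho_l}{\rho_i}\,d_l(\mathbf x), \tag{3}$$

so $\kappa_i(\mathbf x)\le\lfloor a(\mathbf x)/\rho_i\rfloor$ at nonnegative integer points. If $d_l<R_l$ for all $l<m$, equality holds for every $i$. If some $d_l\ge R_l$, it fails for $i=l+1$. Hence, among the points of a given weight, $F_1$ is largest exactly when the loads are the digits of that weight.

Let $F_1^\star$ be this largest value for the weight $b$, and let $P=L^3F_1^\star$. On $\operatorname{conv}X$ we have

$$c_1=P-Lw-\ell,\qquad c_2=P+Lw-\ell,\qquad \ell=L^3(F_1^\star-F_1)+L^2F_2+F_3\ \ge0. \tag{4}$$

**Proposition 3.1.** *A feasible solution with $\ell<L^2$ has even $w$. The efficient solutions are the points $\mathbf x^i$, $0\le i<N$, whose only possibly nonzero entries are*

$$v_j=1,\quad\alpha_j=q,\quad t_j=q/2\quad(1\le j\le k),\qquad w=2i,\quad z=B/2-Wi.$$

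**Proof.** If $\ell<L^2$, then $F_1=F_1^\star$ and $F_2=0$. Therefore

$$\begin{gathered}
u_j+v_j=1,\qquad y_j+qu_j+\alpha_j=q,\qquad y_j'+qv_j+\beta_j=q,\\
y_j+y_j'+2t_j=q,\qquad \textstyle\sum_jy_j+2z+Ww=B.
\end{gathered} \tag{5}$$

If $u_j=1$, then $y_j=0$. If $v_j=1$, then $y_j'=0$ and $y_j=q-2t_j$. Thus every $y_j$ is even, and the last equation shows that $w$ is even.

The capacity gives $w\le2N-2$. By (5), the solutions with $\ell=0$ are exactly the $\mathbf x^i$, and they do not dominate each other. Any other solution with even $w$ is dominated by $\mathbf x^{w/2}$. A solution with odd $w$ has $\ell\ge L^2>L$, so it is dominated by $\mathbf x^{(w-1)/2}$. □

Each $y_j$ is even for one of two different reasons. The next theorem shows that the $2^k$ combinations of reasons have to be treated almost separately, and that this has to be done again in every zone.

**Theorem 3.2.** *For the problem of Notation 1 and every nonempty $I\subset\{1,\dots,N-1\}$, at least $|I|\,2^k/(2^r+1)$ lattice-free sets of order $r$ are needed to cover $\bigcup_{i\in I}Z_i$.*

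**Proof.** For $i\in I$, $J\subset\{1,\dots,k\}$ and $\mu\in\{0,\dots,q/2\}^k$, define the *witness* $\mathbf p(i,J,\mu)$ by

$$\begin{aligned}
&v_j=1,\quad y_j=2\mu_j,\quad \alpha_j=q-2\mu_j,\quad t_j=q/2-\mu_j &&(j\in J),\\
&u_j=1,\quad y_j'=2\mu_j,\quad \beta_j=q-2\mu_j,\quad t_j=q/2-\mu_j &&(j\notin J),\\
&w=2i-1,\qquad z=\tfrac12\bigl(B-(2i-1)W\bigr)-\textstyle\sum_{j\in J}\mu_j,
\end{aligned}$$

with all other entries zero. It satisfies (5) and belongs to $\frac12\mathbf e_z+\mathbb Z^{n+1}$.

Put $\mathbf f=2\mathbf e_w-W\mathbf e_z$. For a witness $\mathbf p$, both points $\mathbf p\pm\frac12\mathbf f$ are integral. They are nonnegative because $B-(2N-2)W=kq$. Hence they are feasible, and $\mathbf p\in\operatorname{conv}X$. Moreover, $\ell(\mathbf p)=F_3(\mathbf p)\le9k^2q<L/2$, so (4) gives $\mathbf p(i,J,\mu)\in Z_i$.

Increasing $i$ by one adds $\mathbf f$ to a witness. Increasing $\mu_j$ by one adds

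$$\mathbf h_j^J=\begin{cases}2\mathbf e_{y_j}-2\mathbf e_{\alpha_j}-\mathbf e_{t_j}-\mathbf e_z&\text{if }j\in J,\\[2pt] 2\mathbf e_{y'_j}-2\mathbf e_{\beta_j}-\mathbf e_{t_j}&\text{if }j\notin J.\end{cases}$$

Let $C$ be lattice-free of order $r$, with matrix $M$. Call a witness $\mathbf p=\mathbf p(i,J,\mu)$ in $C$ *deep* if $\mathbf p+k\mathbf h_j^J\in C$ for every $j$. By convexity, a deep witness satisfies

$$\mathbf p+\sum_j\theta_j\mathbf h_j^J\in C\qquad\text{for all }\theta\in[0,1]^k. \tag{6}$$

We bound the number of witnesses in $C$ in three steps.

1) *Few witnesses in $C$ are not deep.* Fix $j$ and all parameters other than $\mu_j$. The resulting line meets $C$ in an interval. Hence at most $k$ of its $q/2+1$ witnesses satisfy $\mathbf p\in C$ and $\mathbf p+k\mathbf h_j^J\notin C$. Summing over $j$, the witnesses in $C$ that are not deep form a fraction less than $2k^2/q=1/(2^kN)$ of all witnesses.

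2) *Deep witnesses with the same $J$ have the same $i$.* Suppose that $\mathbf p=\mathbf p(i,J,\mu)$ and $\mathbf p'=\mathbf p(i',J,\mu')$ are deep, with $i<i'$. Put $\lambda=1/(2(i'-i))$. Apply (6) to both points with the same $\theta$, and combine the results with coefficients $1-\lambda$ and $\lambda$. This gives

$$\mathbf p+\tfrac12\mathbf f+\sum_j\bigl(\lambda(\mu_j'-\mu_j)+\theta_j\bigr)\mathbf h_j^J\in C.$$

Choose $\theta$ so that every coefficient in the sum is an integer. Then $C$ contains an integer point, which is impossible.

3) *Deep witnesses use at most $2^r$ sets $J$.* Otherwise, consider the classes of $M(\mathbf p-\frac12\mathbf e_z)$ modulo $2$. We find deep witnesses $\mathbf p,\mathbf p'$ with sets $J\ne J'$ and $M(\mathbf p'-\mathbf p)\in2\mathbb Z^r$. We may assume that there is some $j\in J\setminus J'$. By (6), $C$ contains the midpoint of $\mathbf p+\mathbf h_j^J$ and $\mathbf p'+\mathbf h_j^{J'}$, which equals

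$$\Bigl(\mathbf p+\tfrac12\bigl(\mathbf h_j^J+\mathbf h_j^{J'}\bigr)\Bigr)+\tfrac12(\mathbf p'-\mathbf p).$$

The only odd entry of $\mathbf h_j^J+\mathbf h_j^{J'}$ is its $z$-entry, so the first summand is integral. The matrix $M$ maps the second summand into $\mathbb Z^r$. This contradicts Definition 2.1.

By 2) and 3), the deep witnesses occupy at most $2^r$ of the $|I|2^k$ pairs $(i,J)$. Together with 1), the fraction of witnesses lying in $C$ is at most

$$\frac{2^r}{|I|\,2^k}+\frac1{N2^k}\le\frac{2^r+1}{|I|\,2^k}.$$

A cover must contain every witness, and the bound follows. □

For split sets this bound is sharp up to a constant factor.

**Proposition 3.2.** *All the zones can be covered by $(N-1)2^k+k+2$ split sets.*

**Proof.** By (4), a point of $Z_i$ has $2i-2<w<2i$ and $\ell<L$. If it lies outside the split sets $F_1^\star-1<F_1<F_1^\star$ and $0<F_2<1$, then $F_1=F_1^\star$ and $F_2=0$. All the $\kappa_l$ are then at their upper bounds, so (5) holds. If the point also avoids the $k$ split sets $0<u_j<1$, put $J=\{j:u_j=0\}$. Then (5) gives

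$$z-\sum_{j\in J}t_j+\frac{W-1}2\,w=\frac{B-|J|q}2-\frac w2. \tag{7}$$

The left side is an integer form. The right side lies strictly between two consecutive integers that depend only on $(i,J)$. □

**Proof of Theorem 3.1.** Proposition 3.1 gives $|\mathcal N|=N$. Part 1 is proved in Propositions A.1 and A.2.

For part 2, Theorem 2.1 shows that the algorithm reduces $(\mathbf x^i,2L)$. A subtraction produces a different solution with $c_1\ge P-(2i+2)L$ and $c_2\ge P+2iL$. By (4), this solution has $\ell\le L$ and $2i\le w\le2i+2$. By Proposition 3.1, $w$ is even, and for either of its two values the inequalities force $\ell=0$. The solution is therefore $\mathbf x^{i+1}$.

For part 3, take a point of $Z_i$ and follow it down from the root of the proof for $Z_i$. It cannot reach a leaf, so it lies in some $C_\nu$. The sets of a certificate thus cover all the zones, and Theorem 3.2 applies. □

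**Corollary 3.1.1.** *There are bi-objective unbounded knapsack problems with $n$ items, input length $O(n^3)$ and two non-dominated points that the test-set algorithm solves in polynomial total time, while every certificate of order $r\le n/20$ has cost $2^{\Omega(n)}$.*

**Proof.** Take $N=2$ in Theorem 3.1. □

**Remark 2.** For any problem (1), each zone is a polytope without integer points, so it has a proof of order $1$ and size $n^{O(n)}$ (Cook, Coullard, & Turán, 1987). Treating the zones independently therefore costs at most $(|\mathcal N|-1)\,n^{O(n)}$. Theorem 3.1 shows that no reuse of work brings the worst case below $(|\mathcal N|-1)\,2^{\Omega(n)}$.

**Remark 3.** Definition 2.2 does not cover exchange arguments that discard solutions, such as dominance presolving, of which test sets are a systematic form. Nor does it cover new integer variables, such as binary expansions. Large numbers are necessary for this measure of cost: if all variables are at most $U$, the $(n+1)U$ splits on single variables cover every zone.

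## 4. A working example

Take $k=1$ and $N=2$. Then $q=8$, $W=9$, $L=160$ and $b=39365$. Omitting the block index, the weights are as follows.

| Item | $\tau$ | $\alpha$ | $\beta$ | $\pi$ | $u$ | $v$ | $y$ | $y'$ | $t$ | $\zeta$ | $z$ | $w$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Weight | 1 | 2 | 18 | 162 | 17 | 145 | 1622 | 180 | 324 | 1458 | 2916 | 13122 |

Both efficient solutions have $v=1$, $\alpha=8$ and $t=4$. They have $(z,w)=(13,0)$ and $(z,w)=(4,2)$. The test-set algorithm passes from the first to the second by subtracting $(9\mathbf e_z-2\mathbf e_w,\,320)$. It never examines the intermediate value $w=1$.

Branch-and-cut has to exclude this value. The witnesses lie on two segments, with $0\le\mu\le4$:

$$\begin{aligned}
J=\emptyset:&\qquad (y,y',t,z,w)=(0,\ 2\mu,\ 4-\mu,\ 17/2,\ 1),\\
J=\{1\}:&\qquad (y,y',t,z,w)=(2\mu,\ 0,\ 4-\mu,\ 17/2-\mu,\ 1).
\end{aligned}$$

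By (7), the first segment lies in the split set $12<z+4w<13$, and the second in $8<z-t+4w<9$. Each of these sets contains only one witness of the other segment.

In general the two segments become $2^k$ boxes in each zone. For $k=40$ and $N=10^6$, the problem has $363$ items. After preprocessing, the test-set algorithm makes fewer than $10^6$ subtractions, while a certificate needs more than $3\cdot10^{17}$ split sets.

## 5. Conclusions

We have proved that one test set can replace an exponential amount of branch-and-cut work per non-dominated point. This occurs for unbounded knapsack problems with one constraint and two objectives. The lower bound survives a perfect formulation and unlimited reuse of disjunctions and cuts, so its source is the need to certify the gaps of the frontier.

This is a worst-case result for a constructed family with large coefficients. It does not say that test sets are small in general, and it makes no claim about randomly generated benchmarks. It remains open whether a similar product bound holds for the number of nodes when the solver may expand the variables in binary.

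## Appendix A. On the size and the computation of the test sets

Points in this appendix are nonnegative and integral. A *proper part* of $\mathbf x$ is a point $\mathbf x'\le\mathbf x$ with $\mathbf x'\ne\mathbf x$. A point is *improvable* if some point of the same weight has larger values of both objectives. A point is *tame* if $d_i<R_i$ for all $i<m$ and all of $y_j,y_j',\pi_j,\zeta$ are at most $1$. Tameness passes to parts and does not depend on $z$ or $w$.

**Lemma A.1.** *Every point that is not tame is improvable.*

**Proof.** Suppose that some $d_i\ge R_i$. Keep the value of $w$, and realize the digits of $a(\mathbf x)$ with the items $\tau_j,\alpha_j,\beta_j,t_j,\pi_j,z,\zeta$, taking $\pi_j,\zeta\le1$. This is possible because the top digit is at least $Ww$. The new point has larger $F_1$, and it has $F_2\le2k+1<L$ and $F_3=0$. Both objectives increase.

Otherwise one of the exchanges

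$$2y_j\to2\alpha_j+t_j+z,\qquad 2y_j'\to2\beta_j+t_j,\qquad2\pi_j\to t_j,\qquad2\zeta\to z$$

applies. Each preserves the loads and $w$, and decreases $L^2F_2+F_3$. □

Call a vector *balanced* if all its loads are zero. Block $j$ is *active* in $\mathbf h$ if the restriction $\mathbf h^{(j)}$ of $\mathbf h$ to that block is nonzero. In a balanced vector, an active block has entries of both signs.

A nonzero balanced vector $\mathbf h$ is *short* if it satisfies three conditions: $h_w=0$; both $\mathbf h^+$ and $\mathbf h^-$ are tame; and either at most one block is active, or exactly two are active and both have a nonzero $y$-entry.

**Lemma A.2.** *If $\mathbf h$ is short, then $c_1(\mathbf h)=c_2(\mathbf h)\neq0$.*

**Proof.** Both values equal $-L^2F_2(\mathbf h)-F_3(\mathbf h)$. The entries at $u_j,v_j,\tau_j,y_j,y_j',\pi_j,\zeta$ lie in $\{0,\pm1\}$, so $|F_3(\mathbf h)|\le2(9k+4)<L$. It suffices to show that $F_2$ and $F_3$ do not both vanish.

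With two active blocks, the $y$-entries contribute at least $9$ to $F_3$ in absolute value, and the other entries at most $8$.

With one active block and $F_3=0$, the entries at $y_j,y_j',u_j$ vanish. The load equations then make the entries at $\alpha_j,\pi_j,t_j,\zeta,z$ vanish. They also give $h_{v_j}=-h_{\tau_j}$ and $h_{\beta_j}=qh_{\tau_j}$. Hence $F_2(\mathbf h)=h_{\tau_j}\ne0$.

With no active block, $2h_z+h_\zeta=0$ would force $\mathbf h=\mathbf 0$. □

**Proposition A.1.** *Both test sets have $O(k^2)$ elements. Let $\mathbf g\in\mathcal T_{12}$ and $l=1$, or let $(\mathbf g,c_1(\mathbf g))\in\mathcal T_{21}$ and $l=2$. Then:*

1. *$\mathbf g^-$ is tame, and $\mathbf g^+$ is tame or is a tame point plus a unit vector;*
2. *$|g_w|\le2$ and $a(\mathbf g^+)<3W\rho_m$;*
3. *$c_l(\mathbf g)<0$.*

**Proof.** The negative part of a test-set element is optimal, and so is every proper part of its positive part. Parts of optimal points are optimal. Hence $\mathbf g^-$ is not improvable, and

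$$\text{no proper part of }\mathbf g^+\text{ or of }\mathbf g^-\text{ is improvable.} \tag{A.1}$$

With Lemma A.1, this proves statement 1.

Write $\mathbf h\sqsubset\mathbf g$ if $\mathbf h^+\le\mathbf g^+$, $\mathbf h^-\le\mathbf g^-$ and $\mathbf h\ne\mathbf g$. If such an $\mathbf h$ has weight zero, then $\mathbf g-\mathbf h$ has entries of both signs, so $\mathbf h^\pm$ are proper parts of $\mathbf g^\pm$. By (A.1),

$$\mathbf h\sqsubset\mathbf g\ \text{ and }\ a(\mathbf h)=0\quad\Longrightarrow\quad c_1(\mathbf h)\,c_2(\mathbf h)\le0. \tag{A.2}$$

In particular, no short vector satisfies $\mathbf h\sqsubset\mathbf g$.

*Case 1: $\mathbf g^+$ is not tame.* Then $\mathbf g^+$ is a minimal non-tame point. It is improvable, so the positive part of the element contains no slack $s$. Thus $\mathbf g^+$ determines the element, and $c_l(\mathbf g)<0$.

There are $O(k)$ minimal non-tame points. Apart from $\mathbf e_\sigma$ and the doubles of $y_j,y_j',\pi_j,\zeta$, each is supported on the variables of one overflowing block load. Its entries other than $\alpha_j,\beta_j,t_j$ are at most $2$, and by minimality they determine the remaining entry.

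Such a point has $z=w=0$. A tame point with $z=w=0$ weighs less than $(k+2)\rho_m$, and the additional unit weighs less than $2\rho_m$. Hence $a(\mathbf g^+)<(k+4)\rho_m\le W\rho_m$, which also gives $g_w=0$.

*Case 2: $\mathbf g^+$ is tame.* Tame points of equal weight have equal loads, so $\mathbf g$ is balanced.

We first show that at most two blocks are active. Suppose that at least three are. An active block with zero $y$-entry would give a short vector $\mathbf h\sqsubset\mathbf g$, and so would two blocks with opposite $y$-entries. Therefore, for $\mathbf g'=\mathbf g$ or $\mathbf g'=-\mathbf g$, all active blocks have $y$-entry $+1$. Note that (A.1) and (A.2) also hold for $\mathbf g'$.

Take two active blocks $i,j$ and the short vector

$$\mathbf h=\mathbf g'^{(i)}+\mathbf g'^{(j)}-\mathbf e_z.$$

If $g_z'<0$, then $\mathbf h\sqsubset\mathbf g'$, which is impossible. So $g_z'\ge0$, and $d_m(\mathbf g')=0$ forces $g_w'<0$.

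Because of the third block, $\mathbf h^+$ is a proper part of $\mathbf g'^+$. By (A.1) and Lemma A.2, $(L^2F_2+F_3)(\mathbf h)<0$. This form vanishes on $\mathbf e_z$, so it is negative on one of the two blocks, say on $\mathbf g'^{(j)}$. Since $F_3(\mathbf g'^{(j)})\ge9-4>0$, we obtain $F_2(\mathbf g'^{(j)})\le-1$. The balanced vector

$$\tilde{\mathbf h}=\mathbf g'^{(j)}+\tfrac{W-1}2\,\mathbf e_z-\mathbf e_w$$

then has both objectives at least $L^2-L-(9k+4)>0$. Thus $\tilde{\mathbf h}^-$ is an improvable proper part of $\mathbf g'^-$, contradicting (A.1). So at most two blocks are active, and consequently $|F_3(\mathbf g)|<L$.

Next suppose that $|g_w|\ge3$. For $l=1$ this is impossible, because $2\mathbf e_w$ is not optimal: $W\mathbf e_z$ has the same weight and larger $c_1$.

Let $l=2$. The equation $d_m(\mathbf g)=0$ gives $|2g_z+Wg_w|\le3$. Add a multiple of $\mathbf f=2\mathbf e_w-W\mathbf e_z$ to $\mathbf g$ so that the $w$-entry keeps its sign and has absolute value $1$ or $2$. Since $W>3$, the result is a balanced vector $\mathbf h\sqsubset\mathbf g$, and it has the same values of $F_2$ and $F_3$ as $\mathbf g$. If $F_2(\mathbf g)\ne0$, the term $L^2F_2$ determines the sign of both objectives on $\mathbf h$, contrary to (A.2). Hence $F_2(\mathbf g)=0$.

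Now $c_2(\mathbf g)\le0$ forces $g_w\le-3$. It follows that $g_z>W$ and $c_1(\mathbf g)>2L$. The positive part of the element then has $(W\mathbf e_z,2L)$ as a proper part. But this point is not optimal, since $(2\mathbf e_w,0)$ is better. We conclude that $|g_w|\le2$.

An active block is determined by its entries at $u_j,v_j,y_j,y_j',\pi_j$, which lie in $\{0,\pm1\}$. The blocks, $g_\zeta$ and $g_w$ determine $g_z$. So there are $O(k^2)$ elements in this case. One of $\mathbf g^\pm$ has $z=0$, whence $a(\mathbf g^+)<(k+2+2W)\rho_m\le3W\rho_m$.

Finally, $c_l(\mathbf g)\le0$ by optimality. If $g_w\ne0$, then $c_l(\mathbf g)\ne0$ by (2), since $|g_w|\le2$ and $|F_3(\mathbf g)|<L$. If $g_w=0$, then $\mathbf g$ is short, because (A.2) excludes a zero $y$-entry in either of two active blocks. Lemma A.2 then applies. □

**Proposition A.2.** *Run Buchberger's algorithm degree by degree, reduce multiples of $\mathbf e_\sigma$ by repeated doubling, and start the computation of $\mathcal T_{21}$ from $\mathcal T_{12}$. Then both test sets and $\mathbf x^0$ are obtained in time polynomial in $k$ and $\log N$.*

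**Proof.** *Length of reductions.* Call $\mathbf x$ *moderate* if $\mathbf x\le\mathbf x'+\mathbf x''+\mathbf 1$ for some tame $\mathbf x',\mathbf x''$. We claim that every sequence of subtractions from a moderate point has length $O(k^7)$, provided that $w\le5$ at the start in the case of $\mathcal T_{12}$, and that the weight is below $6W\rho_m$ in the case of $\mathcal T_{21}$.

By Proposition A.1, every element satisfies $|F_2(\mathbf g)|,|g_w|,|F_3(\mathbf g)|\le22k^2$. Let $\Phi_l$ be the form obtained from $c_l$ by replacing $L$ with $\Lambda=23k^2$ in (2). The signs of $\Phi_l(\mathbf g)$ and $c_l(\mathbf g)$ are both decided by the first nonzero term of (2). Hence every subtraction increases $\Phi_l$ by at least $1$.

A moderate point has $F_2=O(k)$, $F_3=O(k^2)$ and $d_i\le4R_i$ for $i<m$. By (3), each $\kappa_i$ can increase by at most $8$. The forms $F_2$ and $F_3$ remain nonnegative, and under our hypotheses the term in $w$ can gain at most $5\Lambda$. Thus $\Phi_l$ can increase by only $O(m\Lambda^3)=O(k^7)$, which proves the claim.

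*Doubling.* To reduce $e\,\mathbf e_\sigma$ by $\mathcal T_{12}$, first reduce $\lfloor e/2\rfloor\mathbf e_\sigma$ recursively to a point $\mathbf x$, and then reduce $2\mathbf x+(e\bmod2)\mathbf e_\sigma$. The optimal point $\mathbf x$ is tame and has $w\le1$, so the claim applies. This takes $O(k^7\log(e+1))$ subtractions. For $e=b$ it gives $\mathbf x^0$.

*Generators.* The first toric ideal is generated by the binomials of the vectors $\mathbf e_i-a(\mathbf e_i)\mathbf e_\sigma$, one for each item (Conti & Traverso, 1991). It is graded by the weight.

The second is generated by the binomials of the vectors $(\mathbf g,c_1(\mathbf g))$ with $\mathbf g\in\mathcal T_{12}$, as in the lifting step of Hemmecke and Malkin (2009). Indeed, reduction by $\mathcal T_{12}$ joins all feasible points of $P_2(\epsilon)$ to one point without decreasing $s$. This ideal is graded by $Ka(\mathbf x)-c_1(\mathbf x)+s$, whose coefficients are positive when $K$ is one more than the largest profit.

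*Completion.* Process in increasing order the degrees at which a generator or an S-pair occurs. At degree $\delta$, let $H$ be the set of test-set elements of smaller degree, which has already been computed. Reduce by $H$ the two terms of each generator and each S-pair of degree $\delta$, and join the two results by an edge. In each connected component, join every other point to the best one. This is Gaussian elimination on binomials, so by Buchberger's criterion it yields exactly the test-set elements of degree $\delta$.

Doubling is legitimate for the generators. The recursive calls have smaller degree, where $H$ is complete, and doubling preserves congruence modulo $H$.

The terms of an S-pair are at most $\mathbf g^++\mathbf h^-$ in their $\mathbf x$-coordinates, for two elements $\mathbf g,\mathbf h$ of $H$. By Proposition A.1, they are moderate and weigh less than $6W\rho_m$. The same holds for all terms of generators other than the multiples of $\mathbf e_\sigma$. There are $O(k^4)$ generators and S-pairs, each needs polynomially many subtractions, and all numbers have polynomial length. □

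## References

Aardal, K., & Lenstra, A. K. (2004). Hard equality constrained integer knapsacks. *Mathematics of Operations Research, 29*(3), 724–738.

Chvátal, V. (1980). Hard knapsack problems. *Operations Research, 28*(6), 1402–1411.

Conti, P., & Traverso, C. (1991). Buchberger algorithm and integer programming. In *Proceedings of AAECC-9*, Lecture Notes in Computer Science 539 (pp. 130–139). Springer.

Cook, W., Coullard, C. R., & Turán, G. (1987). On the complexity of cutting-plane proofs. *Discrete Applied Mathematics, 18*, 25–38.

Dadush, D., & Tiwari, S. (2020). On the complexity of branching proofs. arXiv:2006.04124.

Dash, S. (2010). On the complexity of cutting-plane proofs using split cuts. *Operations Research Letters, 38*(2), 109–114.

Dash, S., Dobbs, N. B., Günlük, O., Nowicki, T. J., & Świrszcz, G. M. (2014). Lattice-free sets, multi-branch split disjunctions, and mixed-integer programming. *Mathematical Programming, 145*, 483–508.

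De Loera, J. A., Hemmecke, R., & Köppe, M. (2009). Pareto optima of multicriteria integer linear programs. *INFORMS Journal on Computing, 21*(1), 39–48.

Dey, S. S., Dubey, Y., & Molinaro, M. (2021). Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807.

Doignon, J.-P. (1973). Convexity in cristallographical lattices. *Journal of Geometry, 3*, 71–85.

*Eliminating rounding and tropical resolution: Min-plus PCR, Res(LP), and Res(CP) are polynomially equivalent* (2026). arXiv:2612.38111.

Gläser, M., & Pfetsch, M. E. (2023). Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320.

Hartillo-Hermoso, M. I., Jiménez-Tafur, H., & Ucha-Enríquez, J. M. (2020). An exact algebraic ϵ-constraint method for bi-objective linear integer programming based on test sets. *European Journal of Operational Research, 282*(2), 453–463.

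Hartillo-Hermoso, M. I., Jiménez-Tafur, H., & Ucha-Enríquez, J. M. (2024). Multi-objective linear integer programming based in test sets. In *Discrete Mathematics Days*, Alcalá de Henares.

Hemmecke, R., & Malkin, P. N. (2009). Computing generating sets of lattice ideals and Markov bases of lattices. *Journal of Symbolic Computation, 44*(10), 1463–1476.

Jeroslow, R. G. (1974). Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming, 6*, 105–109.

Kaibel, V., & Weltge, S. (2015). Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming, 154*, 407–425.

Laumanns, M., Thiele, L., & Zitzler, E. (2006). An efficient, adaptive parameter variation scheme for metaheuristics based on the epsilon-constraint method. *European Journal of Operational Research, 169*, 932–942.

Lubin, M., Vielma, J. P., & Zadik, I. (2022). Mixed-integer convex representability. *Mathematics of Operations Research, 47*(1), 720–749.

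Mavrotas, G., & Florios, K. (2013). An improved version of the augmented ϵ-constraint method (AUGMECON2) for finding the exact Pareto set in multi-objective integer programming problems. *Applied Mathematics and Computation, 219*, 9652–9669.

Sturmfels, B. (1996). *Gröbner bases and convex polytopes*. American Mathematical Society.

Thomas, R. (1995). A geometric Buchberger algorithm for integer programming. *Mathematics of Operations Research, 20*(4), 864–884.
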